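\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title{Covert Communication Beneath an\\ Arbitrary Non-Covert Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert user shares a discrete memoryless multiple-access channel with a non-covert user whose code cannot be redesigned. The warden, whose channel has positive transition probabilities, knows this code but not the transmitted message. We ask which covert square-root rates and key rates are available, under a vanishing divergence constraint, whatever the non-covert code is. Under nondegeneracy assumptions we find single-letter answers for two classes: all capacity-achieving codes, when the receiver is strictly less noisy than the warden at the optimal input; and all codes of a given composition and rate, when the receiver sees the non-covert input without noise. For other receivers we give inner and outer bounds. At capacity, the guaranteed rate lies between the values obtained by revealing the non-covert message and by treating its codeword as i.i.d.\ noise, and it generally differs from both. On the Gaussian channel with a noisier warden and enough key, capacity-achieving traffic multiplies the covert capacity by exactly $\sqrt{1+2\,\mathrm{INR}}$ in the worst case, where $\mathrm{INR}$ is the warden's interference-to-noise ratio. The i.i.d.\ model predicts $1+\mathrm{INR}$.
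\end{abstract}

\section{Introduction}

A covert transmitter must deliver its message without letting a warden notice that it is active. On a memoryless channel it can typically send only on the order of $\sqrt n$ bits in $n$ channel uses \cite{bash}. The exact constant and the required secret key were found in \cite{wwz,bloch}. A natural way to do better is to hide beneath the ordinary traffic of another user.

Two models of such traffic are common. The first gives the non-covert message to the warden. In this model Bounhar, Sarkiss and Wigger \cite{bsw,bsw2} determined the limits of the multiple-access channel, with the codes of both users designed together. The warden also decodes the common message in the broadcast problems of \cite{ab,kpw}, the second of which allows a prescribed code. Known traffic changes the channel state, but it creates no uncertainty. The second model treats the traffic, or what remains after cancellation, as memoryless noise; see \cite{ahmadi} for a recent instance. Jammers that randomize on purpose \cite{sobers} can help much more, but they must cooperate.

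Actual traffic consists of codewords from a public codebook chosen for another purpose. A warden that cannot decode may still exploit the codebook. For example, parity checks reveal the noise level \cite{lp}. Capacity-achieving codes are known to imitate i.i.d.\ inputs up to $o(n)$ in divergence \cite{sv,pv}, and in normalized estimation and information measures \cite{pss,bps}. This does not settle the matter, because covertness concerns a divergence of order $o(1)$. Indeed, we will see that two capacity-achieving codes can have different covert capacities.

In this paper, we take the channel of \cite{bsw}, withhold the non-covert message from the warden, and let the non-covert code be arbitrary. We assume throughout that the discrete warden channel has positive entries. Our results are as follows.
\begin{itemize}
\item If the receiver is strictly less noisy than the warden at the optimal input, we find the exact region of covert and key rates guaranteed by every capacity-achieving code (Theorem~\ref{th:good}). Constant-composition codes are the least favorable.
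\item For codes of a given composition and rate we obtain inner and outer bounds (Theorem~\ref{th:rate}). They meet when the receiver sees the non-covert input without noise, and also at rates below the warden's mutual information. Superposition codes are then the least favorable. Bustin and Shamai \cite{bs} found a similar extremal role for them in a Gaussian mean-square error problem.
\item In the setting of Theorem~\ref{th:good}, with a uniform optimal input and a symmetric warden channel, every capacity-achieving binary linear code of dual distance at least three gives as much cover as i.i.d.\ traffic (Theorem~\ref{th:lin}).
\item On the Gaussian channel with a noisier warden and enough key, we find the exact rate guaranteed by every capacity-achieving code (Theorem~\ref{th:gauss}).
\end{itemize}
The main tool is a single-letter bound on the warden's Fisher information that holds for every input distribution (Lemma~\ref{lem:fisher}). Examples show that the guaranteed gain over \cite{bsw} can be unbounded, and that undecodable traffic can remove the need for a key.

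\emph{Notation:} Logarithms are natural. For a pmf $p$ and a channel $B$, the output pmf is $pB$ and the mutual information is $I(p,B)$. We write $\id$ for the identity channel, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\chi^2(p\|q)=\sum_z(p(z)-q(z))^2/q(z)$. The weight of a binary word is $|a^n|$. The letter $c$ denotes positive constants that do not depend on $n$ and may change between occurrences. \emph{Exponentially small} means at most $e^{-cn}$ for all large $n$. We use the method of types as in \cite{ck}.

\section{Problem Setup}

The covert User 1 sends $A^n\in\{0,1\}^n$ and the non-covert User 2 sends $X^n\in\cX^n$. The channel is memoryless with finite alphabets. Given inputs $(a,x)$, the receiver's output $Y$ has pmf $\Gamma_a(\cdot|x)$ and the warden's output $Z$ has pmf $Q_a(\cdot|x)$. We assume that for all $a,x,z$,
\begin{equation}\label{eq:ass}
Q_a(z|x)\ge q_*>0,\qquad \Gamma_1(\cdot|x)\ll\Gamma_0(\cdot|x),\qquad \Gamma_1(\cdot|x)\ne\Gamma_0(\cdot|x).
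\end{equation}
The messages $W_1,W_2$ and the key $S$ are independent and uniform on sets of sizes $M_1,M_2,K$.

A \emph{non-covert code} $\cC$ is a sequence of deterministic encoders $x^n(w_2)$ and decoders whose maximal error probability over $\Gamma_0^{\otimes n}$ tends to zero. Its rate is $\liminf\frac1n\log M_2$. It is \emph{good} if its rate is $C=\max_pI(p,\Gamma_0)$. It has \emph{composition} $P$ if, for every $\epsilon>0$, the fraction of codewords whose type is more than $\epsilon$ away from $P$ is exponentially small.

Under hypothesis $\mathcal H=0$, User 1 sends $0^n$. Under $\mathcal H=1$, it sends a codeword $a^n(W_1,S)$. User 2 sends $x^n(W_2)$ in both cases. The receiver knows $\mathcal H$ and $S$. Under $\mathcal H=1$ it decodes $(W_1,W_2)$, with average error probability $P_{e1}$. The warden knows both codebooks, but none of $W_1,W_2,S$. Its output distributions under the two hypotheses are
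\[
\widehat Q_0(z^n)=\E\Big[\prod_{i=1}^nQ_0(z_i|x_i(W_2))\Big],\qquad
\widehat Q_1(z^n)=\E\Big[\prod_{i=1}^nQ_{a_i(W_1,S)}(z_i|x_i(W_2))\Big].
\]

\begin{definition}
A nonnegative pair $(r_1,k)$ is achievable beneath $\cC$ if there are codes for User 1 and numbers $\delta_n\to0$ with $n\delta_n\to\infty$ such that $P_{e1}\to0$, $\D(\widehat Q_1\|\widehat Q_0)\le\delta_n$, and
\[
\liminf_{n\to\infty}\frac{\log M_1}{\sqrt{n\delta_n}}\ge r_1,\qquad
\limsup_{n\to\infty}\frac{\log K}{\sqrt{n\delta_n}}\le k.
\]
The closure of the set of such pairs is denoted by $\cA(\cC)$.
\end{definition}

\section{Main Results and Examples}

For a pmf $p$ on $\cX$ and a function $f$ on $\mathcal Z$, define
\begin{gather}
D_Y(p)=\sum_xp(x)\D(\Gamma_1(\cdot|x)\|\Gamma_0(\cdot|x)),\qquad D_Z(p)=\D(pQ_1\|pQ_0),\nonumber\\
\|f\|_p^2=\sum_xp(x)\Var_{Q_0(\cdot|x)}(f),\qquad
J(p)=\max_f\big\{2\langle pQ_1-pQ_0,f\rangle-\|f\|_p^2\big\}.\label{eq:J}
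\end{gather}
By \eqref{eq:ass}, $\|f\|_p$ is comparable to $\max f-\min f$, uniformly in $p$. Hence $J$ is finite and continuous. It is convex, being a maximum of linear functions of $p$. Replacing $\|f\|_p^2$ by the larger quantity $\Var_{pQ_0}(f)$ in \eqref{eq:J} gives $\chi^2(pQ_1\|pQ_0)$. Thus
\begin{equation}\label{eq:sandwich}
\chi^2(pQ_1\|pQ_0)\le J(p)\le\sum_xp(x)\chi^2(Q_1(\cdot|x)\|Q_0(\cdot|x)).
\end{equation}
The left side governs i.i.d.\ traffic, and the right side governs the model of \cite{bsw}. All our regions have the form
\[
\cR_P(j,d)=\Big\{(r_1,k)\in[0,\infty)^2:\ r_1\sqrt j\le\sqrt2\,D_Y(P),\quad k\ge r_1\Big(\frac d{D_Y(P)}-1\Big)\Big\}.
\]

\subsection{Main Results}

We say that the receiver is \emph{strictly less noisy at $P$} if, for some $c>0$,
\begin{equation}\label{eq:LN}
C-I(p,\Gamma_0)\ge\D(pQ_0\|PQ_0)+c\|p-P\|_1^2\qquad\text{for all }p.
\end{equation}
Then $P$ is the unique capacity-achieving input. Degradedness is not required. A sufficient condition is that $P$ achieves capacity and has full support, the rows of $\Gamma_0$ are linearly independent, and $Q_0=\Gamma_0L$ for a channel $L$ with positive entries. In that case the left side of \eqref{eq:LN} is $\D(p\Gamma_0\|P\Gamma_0)$, which $L$ contracts by a fixed factor, and Pinsker's inequality gives the last term.

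\begin{theorem}\label{th:good}
Assume \eqref{eq:ass} and \eqref{eq:LN}. Every good code $\cC$ satisfies
\[
\cA(\cC)\supseteq\cR_P\big(J(P),D_Z(P)\big),
\]
and equality holds for some good constant-composition code.
\end{theorem}

For lower rates, let $B$ be a channel with input alphabet $\cX$. Consider finite random variables $U$ with $U-X-(V,Z)$ a Markov chain, $X\sim P$, $V\sim B(\cdot|X)$, $Z\sim Q_0(\cdot|X)$, and
\begin{equation}\label{eq:feas}
R\le\I(U;Z)+\I(X;V|U).
\end{equation}
Write $p_u=P_{X|U=u}$. Let $\bar J_B(R)$ be the maximum of $\E[J(p_U)]$, and $\bar D_B(R)$ the maximum of $\E[D_Z(p_U)]$, over all such $U$.

\begin{theorem}\label{th:rate}
Assume \eqref{eq:ass}. Let $P$ have full support, $I(P,Q_0)>0$, and $0<R<I(P,\Gamma_0)$. Let $\mathcal G$ be the intersection of $\cA(\cC)$ over all codes of composition $P$ and rate at least $R$. Then
\begin{equation}\label{eq:bounds}
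\cR_P\big(\bar J_{\id}(R),\bar D_{\id}(R)\big)\subseteq\mathcal G\subseteq\cR_P\big(\bar J_{\Gamma_0}(R),\bar D_{\Gamma_0}(R)\big).
\end{equation}
The bounds coincide if $Y$ determines $X$ under $\Gamma_0$, or if $R\le I(P,Q_0)$.

Suppose further that $Q_0=\Gamma_0L$, and that $\kappa>0$ satisfies $\E[\Var(f(Z)|Y)|X=x]\ge\kappa\Var(f(Z)|X=x)$ for all $f,x$ under $\Gamma_0L$. Then also $\cR_P(\bar J_{\Gamma_0}(R)/\kappa,\bar D_{\id}(R))\subseteq\mathcal G$.
\end{theorem}

\begin{theorem}\label{th:lin}
Assume \eqref{eq:ass} and \eqref{eq:LN}, with $\cX=\{0,1\}$ and $P$ uniform. Suppose that $Q_0(z|1)=Q_0(\bar z|0)$ for an involution $z\mapsto\bar z$. Every good linear code $\cC$ with dual distance at least $3$ satisfies
\[
\cA(\cC)\supseteq\cR_P\big(\chi^2(PQ_1\|PQ_0),D_Z(P)\big).
\]
Equality holds if the dual distance grows linearly in $n$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{th:good}--\ref{th:lin}]
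The inner bounds are proved in Section~\ref{sec:ach} and the outer bounds in Section~\ref{sec:conv}. If $Y$ determines $X$, then \eqref{eq:feas} is the same for $B=\id$ and $B=\Gamma_0$. If $R\le I(P,Q_0)$, then $U=X$ is feasible for both, and it is optimal because $J$ and $D_Z$ are convex.
\end{IEEEproof}

The next lemma explains Theorem~\ref{th:good}. Under $\mathcal H=0$, put
\[
s_0(x,z)=\frac{Q_1(z|x)}{Q_0(z|x)}-1,\qquad F=\E\Big[\sum_is_0(X_i,Z_i)\Big|Z^n\Big],\qquad\cI_n=\E[F^2].
\]
If User 1 sends i.i.d.\ Bernoulli$(\alpha)$ symbols, then $F$ is the warden's score at $\alpha=0$ and $\cI_n$ is its Fisher information. Let $h$ attain the maximum defining $J(P)$, and let $g(x)=\sum_zQ_0(z|x)h(z)$.

\begin{lemma}\label{lem:score}
Under \eqref{eq:ass} and \eqref{eq:LN}, every good code satisfies
\begin{align}
F&=\sum_ih(Z_i)-\E\Big[\sum_ig(X_i)\Big|Z^n\Big]+o(\sqrt n)\quad\text{in }L^2,\label{eq:score}\\
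\cI_n&=nJ(P)-\E\Big[\Var\Big(\sum_ig(X_i)\Big|Z^n\Big)\Big]+o(n).\label{eq:fisherexact}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:fisher}.\end{IEEEproof}

Thus, to first order, the codebook helps the warden only through an estimate of the type of the transmitted codeword. A constant-composition code gives this type away.

Finally, consider real inputs and
\[
Y=A+X+N_Y,\qquad Z=bA+X+N_Z,\qquad b\ne0,
\]
with centered Gaussian noises of variances $\sigma_Y^2$ and $\sigma_Z^2$. Here a good code has codewords with $\|x^n\|^2\le n\sP$ and rate $C=\frac12\log(1+\sP/\sigma_Y^2)$, where $\sP>0$.

\begin{theorem}\label{th:gauss}
Let $0<\sigma_Y<\sigma_Z$. Every good code $\cC$ satisfies
\[
\sup\{r_1:(r_1,k)\in\cA(\cC)\text{ for some }k\}\ \ge\ \frac{\sigma_Z^2}{b^2\sigma_Y^2}\sqrt{1+\frac{2\sP}{\sigma_Z^2}},
\]
and equality holds for some good code.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

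\begin{remark}
By \cite{wwz}, the square-root factor in Theorem~\ref{th:gauss} would be $1$ if the warden knew $X^n$. It would be $1+\sP/\sigma_Z^2$ for i.i.d.\ Gaussian traffic that only the receiver can remove. At $\sP/\sigma_Z^2=100$, the i.i.d.\ model promises a gain of $101$, while the guaranteed gain is about $14.2$.
\end{remark}

\subsection{Numerical Examples}

\begin{example}
Let $\Gamma_0,\Gamma_1,Q_0$ be binary symmetric channels with crossover probabilities $0.05$, $0.2$, $0.1$. Let $Q_1(1|0)=0.5$ and $Q_1(1|1)=0.95$. Condition \eqref{eq:LN} holds at the uniform $P$, and $D_Y(P)\approx0.140$. With User 2 at capacity, the regions $\cR_P(j,d)$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
& $j$ & $d$ & largest $r_1$ & key rate needed\\\hline
Warden knows $W_2$ \cite{bsw,bsw2} & $0.903$ & $0.264$ & $0.208$ & $0.887\,r_1$\\
Guaranteed by every good code & $0.5625$ & $0.105$ & $0.264$ & $0$\\
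Guaranteed by the linear codes of Theorem~\ref{th:lin} & $0.2025$ & $0.105$ & $0.439$ & $0$
\end{tabular}
\end{center}
In the first row every positive covert rate requires a key. In the other two rows none does.
\end{example}

\begin{example}
Let $Y=(X,A\oplus N')$ and $Z=A\oplus X\oplus N$, where $N'$ and $N$ are Bernoulli with parameters $q',q\in(0,\frac12)$. Let $P$ be uniform. Put $\vartheta=1-2q$ and $m=p(0)-p(1)$. Then $J(p)=m^2\vartheta^2/(q(1-q))$, and \eqref{eq:feas} reads
\[
\E[\Phi(m)]\le\log2-R,\qquad\Phi(m)=\sum_{l\ge1}\frac{(1-\vartheta^{2l})m^{2l}}{2l(2l-1)}.
\]
For $I(P,Q_0)<R<\log2$, let $m_R\in(0,1)$ solve $\Phi(m_R)=\log2-R$. Since $\Phi$ is increasing and convex in $m^2$, equiprobable values $m=\pm m_R$ maximize $\E[J]$. By Theorem~\ref{th:rate}, the largest guaranteed covert rate is exactly $1/m_R$ times the rate in \cite{bsw}. As $R\uparrow\log2$, this factor is asymptotic to $\sqrt{(1-\vartheta^2)/(2(\log2-R))}$.
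\end{example}

\section{Coding Scheme Achieving Theorems~\ref{th:good}--\ref{th:lin}}\label{sec:ach}

We use the sparse random codes of \cite{bloch,bsw}. The new work lies in Lemma~\ref{lem:two}.

\emph{Preparations:} Choose $\alpha=\alpha_n$ with $n\alpha^2\to0$ and $\ell/\log n\to\infty$, where $\ell=n\alpha$. Put $Q_\alpha=(1-\alpha)Q_0+\alpha Q_1$, and define $\Gamma_\alpha$ in the same way. Let $A^n$ be i.i.d.\ Bernoulli$(\alpha)$ and independent of $X^n=x^n(W_2)$. Denote the resulting law of $Z^n$ by $\overline Q_\alpha$, and let $\imath=\log\big(P_{Z^n|A^n}(Z^n|A^n)/\overline Q_\alpha(Z^n)\big)$.

\begin{lemma}\label{lem:two}
Let $\cR_P(j,d)$ be any of the inner bounds in Theorems~\ref{th:good}--\ref{th:lin}, and let $\cC$ be a code for which it is asserted. Then $\cC$ has composition $P$, and:
\begin{itemize}
\item[(a)] $\limsup\cI_n/n\le j$;
\item[(b)] for every $\epsilon>0$ there is $c>0$ such that $\Pr[\imath>\ell(d+\epsilon)]\le e^{-c\ell}$ for all large $n$.
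\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendices~\ref{app:fisher} and~\ref{app:key}.\end{IEEEproof}

\emph{Codebook generation:} Fix a small $\epsilon>0$. Up to rounding, set
\[
\log M_1=\ell(D_Y(P)-2\epsilon),\qquad\log K=\ell\,[d-D_Y(P)+4\epsilon]^+,\qquad\delta_n=\tfrac12(j+\epsilon)n\alpha^2.
\]
Draw all symbols of the $M_1K$ codewords independently from Bernoulli$(\alpha)$.

\emph{Encoding and decoding:} User 1 sends $a^n(W_1,S)$. The receiver first applies the unchanged decoder of $\cC$. Averaged over the codebook, the law of $Y^n$ given $x^n$ is $\Gamma_\alpha^{\otimes n}(\cdot|x^n)$. Its divergence from $\Gamma_0^{\otimes n}(\cdot|x^n)$ is $O(n\alpha^2)$, so this step fails with vanishing probability.

The receiver then looks for the unique $w_1$ with
\[
\sum_i\log\frac{\Gamma_{a_i(w_1,S)}(Y_i|x_i)}{\Gamma_\alpha(Y_i|x_i)}>\log M_1+\epsilon\ell.
\]
If $x^n$ has type $p$, the sum for the correct message has mean $\ell D_Y(p)+o(1)$ and variance $O(\ell)$. Each wrong message passes with probability at most $e^{-\epsilon\ell}/M_1$. Since $\cC$ has composition $P$, we get $\E[P_{e1}]\to0$.

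\emph{Covertness:} Since $\E[\widehat Q_1]=\overline Q_\alpha$,
\[
\E\,\D(\widehat Q_1\|\widehat Q_0)=\E\,\D(\widehat Q_1\|\overline Q_\alpha)+\D(\overline Q_\alpha\|\widehat Q_0).
\]
The resolvability bound of \cite{hayashi}, valid for any channel, states that
\begin{equation}\label{eq:res}
\E\,\D(\widehat Q_1\|\overline Q_\alpha)\le\E\log\Big(1+\frac{e^{\imath}}{M_1K}\Big).
\end{equation}
We have $\imath\le n\log(1/q_*)$. By Lemma~\ref{lem:two}(b), the right side is $O(ne^{-c\ell})=o(\delta_n)$.

For the other term, work under $\mathcal H=0$. Put $\zeta_i=\alpha s_0(X_i,Z_i)$ and $\Psi_i=\prod_{l\le i}(1+\zeta_l)$. Then $\overline Q_\alpha/\widehat Q_0=\E[\Psi_n|Z^n]$. Given $X^n$, the $\zeta_i$ are independent and centered, with fourth moments $O(\alpha^4)$. Orthogonality of the products in the expansion of $\Psi_n$ gives $\|\Psi_n-1-\sum_i\zeta_i\|_{L^2}=O(n\alpha^2)$. Also $\E[\Psi_i^4]=O(1)$, so Burkholder's inequality gives $\|\Psi_n-1\|_{L^4}^2=O(n\alpha^2)$. Conditional expectation contracts both norms. Since $(1+t)\log(1+t)\le t+t^2/2+|t|^3$ for $t\ge-1$,
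\begin{equation}\label{eq:expand}
\D(\overline Q_\alpha\|\widehat Q_0)\le\tfrac12\E\Big[\E\Big[\sum_i\zeta_i\Big|Z^n\Big]^2\Big]+O\big((n\alpha^2)^{3/2}\big).
\end{equation}
The first term is $\alpha^2\cI_n/2$. By Lemma~\ref{lem:two}(a) and Markov's inequality, a random codebook has divergence at most $\delta_n$ with probability at least $\epsilon/(j+\epsilon)-o(1)$. Some sequence of codebooks is therefore both covert and reliable.

Finally, $\sqrt{n\delta_n}=\ell\sqrt{(j+\epsilon)/2}$. Replacing $\delta_n$ by $\delta_n/\beta^2$, with $0<\beta\le1$, multiplies both rates by $\beta$. Letting $\epsilon\downarrow0$ gives all of $\cR_P(j,d)$.

\section{Converse Proof to Theorems~\ref{th:good}--\ref{th:lin}}\label{sec:conv}

Fix $P_{UX}$ with marginal $P$, and let $Y,Z$ be the outputs of $\Gamma_0,Q_0$. Put $j=\E[J(p_U)]$ and $d=\E[D_Z(p_U)]$. We construct a code of composition $P$ and rate $R$ with $\cA(\cC)\subseteq\cR_P(j,d)$ in each of two cases:
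\begin{itemize}
\item[(i)] $U$ is constant, $P$ achieves capacity, and $R=C$;
\item[(ii)] $\I(U;Z)>0$, $\I(X;Y|U)>0$, and $0<R<\min\{\I(X;Y),\I(U;Z)+\I(X;Y|U)\}$.
\end{itemize}
Case (i) gives Theorem~\ref{th:good}. For Theorem~\ref{th:rate}, take any $U$ satisfying \eqref{eq:feas} with $B=\Gamma_0$. Using an independent flag included in $U$, replace it by a constant with probability $\eta$ and by $X$ with probability $\eta^2$. For small $\eta$ this falls under (ii). Apply the construction separately to the maximizers for $\bar J_{\Gamma_0}$ and $\bar D_{\Gamma_0}$, and let $\eta\downarrow0$. This gives the outer bound in \eqref{eq:bounds}.

Note that $j=0$ if and only if $d=0$, and then the region is the whole quadrant. We may thus assume $j>0$.

\subsection{A Least Favorable Code}

Choose joint types within $O(1/n)$ of $P_{UX}$ and with the same support. In case (ii), choose $R_0$ with
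\[
\max\{0,R-\I(X;Y|U)\}<R_0<\min\{R,\I(U;Z)\}.
\]
Draw $M_0=\lceil e^{nR_0}\rceil$ centers $u^n(m)$ uniformly from their type class. For each center, draw a cloud of $\lceil e^{n(R-R_0)}\rceil$ codewords uniformly from the conditional type class. In case (i), use one cloud whose rate tends to $C$ sufficiently slowly. The usual superposition and constant-composition coding theorems \cite{ck} show that the expected average error probability vanishes.

Let $U^n$ be the center of the transmitted codeword. Let $\mathcal T_m$ consist of the $z^n$ whose joint type with $u^n(m)$ is within $\ell_1$-distance $\mu$ of $P_{UZ}$. For small $\mu>0$, the following properties hold with probability tending to one.
\begin{itemize}
\item[P1.] For some $\epsilon_n\to0$ and every nonempty index set $\mathcal S$ with $|\mathcal S|\le\sqrt n$, the pmf of $(U_i,X_i)_{i\in\mathcal S}$ is at most $(1+\epsilon_n)^{|\mathcal S|}P_{UX}^{\otimes|\mathcal S|}$.
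\item[P2.] Uniformly over the word $a^n$ sent by User 1, the probability that $Z^n\in\mathcal T_m$ for a cloud $m$ other than the transmitted one is exponentially small.
\end{itemize}

P1 is trivial if $|\cX|=1$. Otherwise, sampling without replacement gives its bound for the ensemble average. The frequency of a given pattern is an average of exponentially many independent $[0,1]$-valued variables: one per cloud in case (ii), and one per codeword in case (i). By Hoeffding's inequality it is within $e^{-cn}$ of its mean, except with doubly exponentially small probability. Each possible pattern has product probability at least $e^{-O(\sqrt n)}$. A union bound gives P1.

P2 concerns only case (ii). Let $\mathcal E$ be a union of at most $M_0$ sets $\mathcal T_m$ with arbitrary centers. For all small $\mu$ and large $n$,
\[
(PQ_0)^{\otimes n}(\mathcal E)\le e^{-c_1n},\qquad c_1=(\I(U;Z)-R_0)/2.
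\]
We claim that $\mathcal E$ has exponentially small probability under $\prod_iPQ_{a_i}$, uniformly in $a^n$. This is immediate if $PQ_1=PQ_0$. Otherwise, choose $\beta>0$ with $q_*^{-\beta}\le e^{c_1/2}$. For $|a^n|\le\beta n$, a change of measure proves the claim. For $|a^n|>\beta n$, the expected type of $Z^n$ is at least $\beta\|PQ_1-PQ_0\|_1$ away from $PQ_0$. Taking $\mu$ below half this distance, Hoeffding's inequality proves the claim.

The output law of a freshly drawn codeword is at most a polynomial in $n$ times $\prod_iPQ_{a_i}$. Let $\xi_m$ be the probability of $\bigcup_{m'<m}\mathcal T_{m'}$ when cloud $m$ and the word $a^n$ are sent. Given the earlier clouds, $\xi_m$ therefore has mean at most $e^{-cn}$. By Azuma's inequality, $M_0^{-1}\sum_m\xi_m\le e^{-cn}+M_0^{-1/4}$ except with probability $e^{-\sqrt{M_0}/2}$. The same holds for $m'>m$. A union bound over the $2^n$ words gives P2.

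Fix a reliable realization with both properties. Deleting a vanishing fraction of its codewords makes the maximal error vanish. This increases probabilities by a factor of at most $1+o(1)$, so P1 and P2 persist.

We next show that the warden can act as if it knew $U^n$. Let $G(u^n,z^n)$ satisfy $|G|\le G_*=O(\sqrt n)$. Define $T(z^n)$ as the minimum of $G(u^n(m),z^n)$ over the $m$ with $z^n\in\mathcal T_m$, and as $G_*$ if there is no such $m$. Outside the event in P2, $T\ge G(U^n,Z^n)$. Under $\mathcal H=0$, the true center is typical with $Z^n$ except with exponentially small probability, and then $T\le G(U^n,Z^n)$. The Donsker--Varadhan inequality applied to $T$ thus gives, for every law of $A^n$,
\begin{equation}\label{eq:DV}
\D(P_{Z^n}\|\widehat Q_0)\ge\E[G(U^n,Z^n)]-\log\E_0\big[e^{G(U^n,Z^n)}\big]-e^{-cn},
\end{equation}
where $\E_0$ refers to $\mathcal H=0$.

\subsection{Bounds on the Message and the Key}

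Let $(r_1,k)$ be achievable with $r_1>0$. Fix $\epsilon\in(0,1)$ and put
\begin{equation}\label{eq:w}
w=\Big\lfloor\min\Big\{\frac{(1-\epsilon)\log M_1}{D_Y(P)},\ 2\sqrt{n\delta_n/j}\Big\}\Big\rfloor.
\end{equation}
Then $w\to\infty$ and $w=o(\sqrt n)$.

\emph{Step 1: weights.} Let $\Sigma=\sum_{i:A_i=1}\log(\Gamma_1(Y_i|X_i)/\Gamma_0(Y_i|X_i))$. For fixed $W_2$ and $S$, the decoding sets are disjoint. Changing measure to $\Gamma_0$ therefore gives
\[
\Pr\big[\text{correct decoding},\ \Sigma\le(1-\epsilon/2)\log M_1\big]\le M_1^{-\epsilon/2}.
\]
The threshold is at least $(1+\epsilon/2)wD_Y(P)$. For a word of weight below $w$, P1 and Hoeffding's inequality show that $\Sigma$ exceeds it with probability at most $(1+\epsilon_n)^we^{-cw}\to0$. Hence $\Pr[|A^n|<w]\to0$.

\emph{Step 2: message.} Let $h_u$ attain the maximum defining $J(p_u)$. Then $\langle p_uQ_1-p_uQ_0,h_u\rangle=\|h_u\|_{p_u}^2=J(p_u)$. Take $G=\lambda\sum_ih_{u_i}(z_i)$ with $\lambda=w/n$. All pairs $(U^n,X^n)$ have the same joint type, so
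\begin{equation}\label{eq:mgf}
\log\E_0[e^G]-\E_0[G]=\tfrac12n\lambda^2(j+o(1)).
\end{equation}
By P1, the law of $(U_i,X_i)$ tends to $P_{UX}$ uniformly in $i$. Thus
\[
\E[G]-\E_0[G]=\lambda(j+o(1))\,\E|A^n|\ge\lambda w(j-o(1)).
\]
Now \eqref{eq:DV} gives $\delta_n\ge(j-o(1))w^2/(2n)$. For large $n$, the minimum in \eqref{eq:w} is therefore attained by its first term, and $(1-\epsilon)r_1\sqrt j\le\sqrt2D_Y(P)$.

\emph{Step 3: key.} For a word with $|a^n|\ge w$, choose a set $\mathcal S$ of $w$ positions in its support. Take
\[
G=\sum_{i\in\mathcal S}\log\frac{(p_{u_i}Q_1)(z_i)}{(p_{u_i}Q_0)(z_i)}.
\]
By P1, $\E_0[e^G]\le(1+\epsilon_n)^w$ and $\E[G|A^n=a^n]=w(d+o(1))$, uniformly in $a^n$. By \eqref{eq:DV} and Step 1,
\[
\log(M_1K)\ge\I(A^n;Z^n)=\E\,\D(P_{Z^n|A^n}\|\widehat Q_0)-\D(\widehat Q_1\|\widehat Q_0)\ge w(d-o(1)).
\]
Letting $\epsilon\downarrow0$ in Steps 2 and 3 shows that $(r_1,k)\in\cR_P(j,d)$.

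\subsection{Linear Codes}

Suppose the dual distance is at least $cn$, and take $U$ constant. Then P1 holds with $\epsilon_n=0$, and P2 is vacuous. Put $j=\chi^2(PQ_1\|PQ_0)$ and $t=PQ_1/PQ_0-1$. In Step 2 use $G=\lambda\sum_it(z_i)$, noting that $\langle PQ_1-PQ_0,t\rangle=j$. Write $\sum_zQ_0(z|x)e^{\lambda t(z)}=\nu_0+\nu_1(-1)^x$, where $\nu_0=1+\lambda^2j/2+O(\lambda^3)$ and $\nu_1=O(\lambda)$. Then
\[
\E_0[e^G]=\nu_0^n\sum_{y^n\in\cC^\perp}(\nu_1/\nu_0)^{|y^n|}=\nu_0^n\big(1+O(2^n|\nu_1/\nu_0|^{cn})\big).
\]
Since $\lambda=o(n^{-1/2})$, this proves \eqref{eq:mgf}. The other steps are unchanged.

\section{Summary and Discussion}

Coded traffic that the warden cannot decode provides cover without any cooperation from its sender. Under \eqref{eq:ass} and \eqref{eq:LN}, every capacity-achieving code guarantees the key-to-message ratio of the i.i.d.\ model. The guaranteed covert rate is governed instead by $J(P)$, in which a conditional variance replaces the total variance of the i.i.d.\ model.

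Two questions remain open. For a noisy receiver and $I(P,Q_0)<R<I(P,\Gamma_0)$, Theorem~\ref{th:rate} gives only bounds. For a degraded warden they determine the largest guaranteed covert rate within a factor $\sqrt\kappa$. On the Gaussian channel, we have not determined the smallest key rate.

\appendices

\section{The Warden's Fisher Information}\label{app:fisher}

\subsection{A Bound for Arbitrary Input Distributions}

Let $Q_0=BL$ describe a chain $X\to V\to Z$. Suppose that for some $\kappa>0$,
\begin{equation}\label{eq:kappa}
\E[\Var(f(Z)|V)|X=x]\ge\kappa\Var(f(Z)|X=x)\qquad\text{for all }f,x.
\end{equation}
Pass an arbitrary $X^n$ through this chain memorylessly, and put
\begin{equation}\label{eq:pi}
U_i=(V^{i-1},Z_{i+1}^n),\qquad p_i=\Pr[X_i=\cdot\,|U_i].
\end{equation}
For a function $s(x,z)$ with $\sum_zQ_0(z|x)s(x,z)=0$ for all $x$, define
\[
J_s(p)=\sup_{f\text{ nonconstant}}\frac{\big(\sum_{x,z}p(x)Q_0(z|x)s(x,z)f(z)\big)^2}{\|f\|_p^2}.
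\]
In particular, $J_{s_0}=J$.

\begin{lemma}\label{lem:fisher}
For every law of $X^n$, the variable $H=\E[\sum_is(X_i,Z_i)|Z^n]$ satisfies
\[
\E[H^2]\le\frac1\kappa\sum_{i=1}^n\E[J_s(p_i)].
\]
\end{lemma}
\begin{IEEEproof}
For $1\le i\le n+1$, let
\[
H_i=\E[H|X^n,V^{i-1},Z_i^n]=\sum_{z^{i-1}}H(z^{i-1},Z_i^n)\prod_{l<i}L(z_l|V_l).
\]
The last expression does not involve $X^n$. Hence $H_i=f_i(Z_i)$ for a function $f_i$ determined by $U_i$, and $H_{i+1}=\sum_zL(z|V_i)f_i(z)$. Given $U_i$, the triple $(X_i,V_i,Z_i)$ has pmf $p_i(x)B(v|x)L(z|v)$. By \eqref{eq:kappa},
\[
\E[H_i^2]-\E[H_{i+1}^2]=\E[\Var(f_i(Z_i)|V_i,U_i)]\ge\kappa\,\E\|f_i\|_{p_i}^2.
\]
Since $H_1=H$, summing gives $\sum_i\E\|f_i\|_{p_i}^2\le\E[H^2]/\kappa$. On the other hand,
\[
\E[H^2]=\sum_i\E[Hs(X_i,Z_i)]=\sum_i\E[f_i(Z_i)s(X_i,Z_i)]\le\sum_i\E\Big[\sqrt{J_s(p_i)}\,\|f_i\|_{p_i}\Big].
\]
The Cauchy--Schwarz inequality completes the proof.
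\end{IEEEproof}

To control the $p_i$, define
\[
\Phi(p)=\D(pB\|PB)-\D(pQ_0\|PQ_0),\qquad\Lambda(v^n)=\log\frac{P_{V^n}(v^n)}{(PB)^{\otimes n}(v^n)}.
\]
Replace $Z_i$ by $V_i$ one position at a time, as in the Csisz\'ar--K\"orner sum identity \cite{ck}. The chain rule gives
\begin{equation}\label{eq:tele}
\sum_i\E[\Phi(p_i)]=\D(P_{V^n}\|(PB)^{\otimes n})-\D(P_{Z^n}\|(PQ_0)^{\otimes n})\le\E[\Lambda(V^n)].
\end{equation}
The equality holds for any two channels; it does not use degradedness.

If $\E[p_U]=P$, then \eqref{eq:feas} is equivalent to $\E[\Phi(p_U)]\le I(P,B)-R$. For $P$ of full support, we will use the following consequence.

\emph{Continuity property:} For every $\epsilon'>0$ there is $\epsilon>0$ such that any random pmf $p$ with $\|\E p-P\|_1\le\epsilon$ and $\E[\Phi(p)]\le I(P,B)-R+\epsilon$ satisfies
\[
\E[J(p)]\le\bar J_B(R)+\epsilon',\qquad\E[D_Z(p)]\le\bar D_B(R)+\epsilon'.
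\]
Indeed, a weak limit of counterexamples would be feasible and would exceed one of the maxima. By Carath\'eodory's theorem, it could be taken to have finite support.

\subsection{Choice of the Auxiliary Channel}\label{app:aux}

Let $N_\theta$ be the channel on $\cX$ that replaces its input by a uniform symbol with probability $\theta$. For small $\theta$, the matrices $\widetilde Q_a=N_\theta^{-1}Q_a$ are stochastic, with entries at least some $\tilde q>0$. For $0<\tau\le1$ and $0\le\alpha\le\tau$, generate $(V,A,Z)$ from $X$ as follows.
\begin{itemize}
\item With probability $\tau$, draw $V\sim N_\theta(\cdot|X)$ and, independently, $A\sim$ Bernoulli$(\alpha/\tau)$. Then draw $Z\sim\widetilde Q_A(\cdot|V)$.
\item Otherwise, set $A=0$ and draw $V=Z\sim Q_0(\cdot|X)$.
\end{itemize}
We regard $\cX$ and $\mathcal Z$ as disjoint, so $V$ identifies the branch. Then $X-V-(A,Z)$ is a Markov chain, and the channel $B$ from $X$ to $V$ does not depend on $\alpha$. Moreover, $A$ is Bernoulli$(\alpha)$ and independent of $X$, and $Z\sim Q_A(\cdot|X)$. In this appendix $\alpha=0$. Then \eqref{eq:kappa} holds with $\kappa=\tau\tilde q$, because $\widetilde Q_0(z|v)\ge\tilde q\,Q_0(z|x)$.

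We use two choices.
\begin{itemize}
\item \emph{Case I (Theorem~\ref{th:rate}):} $\tau=1$ and $\theta=0$. Then $V=X$, and we may take $\kappa=1$. Put $\gamma=\mathbb H(P)-R$.
\item \emph{Case II (Theorems~\ref{th:good} and~\ref{th:lin}):} fix a small $\theta>0$ and then a small $\tau>0$. Put $\gamma=0$.
\end{itemize}

\begin{lemma}\label{lem:density}
In both cases, $\Pr[\Lambda(V^n)>n(\gamma+\epsilon)]$ is exponentially small for every $\epsilon>0$, and $\E[\Lambda(V^n)]\le n\gamma+o(n)$. In Case II the code has composition $P$, and $\Phi(p)\ge c\|p-P\|_1^2$.
\end{lemma}
\begin{IEEEproof}
The bound on the mean follows from the tail bound, since $\Lambda\le O(n)$. In Case I the codewords are distinct for large $n$. Thus $\Lambda(X^n)=-\log M_2-\sum_i\log P(X_i)$, and the tail bound follows from the composition assumption.

In Case II,
\[
\D(pB\|PB)=\tau\D(pN_\theta\|PN_\theta)+(1-\tau)\D(pQ_0\|PQ_0).
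\]
The first divergence on the right is comparable to $\|p-P\|_1^2$. With probability $\tilde q$, the channel $\widetilde Q_0$ can be taken to ignore its input, so it contracts divergence by a factor $1-\tilde q$. This gives the lower bound on $\Phi$. For small $\tau$, condition \eqref{eq:LN} also gives
\[
\D(pB\|PB)\le C-I(p,\Gamma_0)=\D(p\Gamma_0\|P\Gamma_0)+\sum_xp(x)\big[C-\D(\Gamma_0(\cdot|x)\|P\Gamma_0)\big].
\]
Apply the equality in \eqref{eq:tele} with $\Gamma_0$ in place of $Q_0$. The last sum is linear in $p$, so for every input law,
\begin{equation}\label{eq:tensor}
\D(P_{V^n}\|(PB)^{\otimes n})\le nC-\I(X^n;Y^n).
\end{equation}

Let $\cC'$ consist of the codewords with $\E[\Lambda(V^n)|x^n]>\epsilon n/2$. If it is nonempty, let $P'$ be the law of $V^n$ under a uniform input from $\cC'$. The maximal error of $\cC'$ is no larger than that of $\cC$. By \eqref{eq:tensor} and Fano's inequality,
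\[
\epsilon n/2<\E_{P'}[\Lambda]\le\D(P'\|(PB)^{\otimes n})\le nC-\log|\cC'|+o(n).
\]
Hence $|\cC'|/M_2$ is exponentially small. Since $B$ has positive entries, changing one coordinate changes $\Lambda$ by $O(1)$, as observed in \cite{pv}. McDiarmid's inequality, applied for each codeword outside $\cC'$, gives the tail bound.

Finally, apply Fano's inequality to the codewords of type $p$. There are at most $e^{nI(p,\Gamma_0)+o(n)}$ of them, uniformly in $p$. By \eqref{eq:LN}, the code has composition $P$.
\end{IEEEproof}

\subsection{Proofs of Lemma~\ref{lem:score} and Lemma~\ref{lem:two}(a)}

\emph{Codes of rate at least $R$.} Use Case I and choose the index $i$ uniformly. The mean of $p_i$ is the expected type of $X^n$, which tends to $P$. By \eqref{eq:tele}, Lemma~\ref{lem:density} and the continuity property, $\sum_i\E[J(p_i)]\le n\bar J_{\id}(R)+o(n)$. Lemma~\ref{lem:fisher} gives $\cI_n\le n\bar J_{\id}(R)+o(n)$.

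For a degraded warden, we may instead use $B=\Gamma_0$. By Fano's inequality,
\[
\E[\Lambda]=\sum_i\E\,\D(\Gamma_0(\cdot|X_i)\|P\Gamma_0)-\I(X^n;Y^n)\le n(I(P,\Gamma_0)-R)+o(n).
\]
The same argument gives $\cI_n\le n\bar J_{\Gamma_0}(R)/\kappa+o(n)$.

\emph{Good codes.} Use Case II. By \eqref{eq:tele} and Lemma~\ref{lem:density},
\begin{equation}\label{eq:close}
\sum_i\E\|p_i-P\|_1^2=o(n).
\end{equation}
Put $s_1(x,z)=h(z)-g(x)$ and $s_2=s_0-s_1$. Both are centered given $X$. The optimality condition for $h$ in \eqref{eq:J} states that $\E[s_2(X,Z)f(Z)]=0$ for every $f$ when $X\sim P$. Under $X\sim p$, this expectation is therefore $O(\|p-P\|_1\|f\|_p)$. Thus $J_{s_2}(p)=O(\|p-P\|_1^2)$.

By Lemma~\ref{lem:fisher} and \eqref{eq:close}, $\E[\sum_is_2(X_i,Z_i)|Z^n]$ is $o(\sqrt n)$ in $L^2$. This proves \eqref{eq:score}. The sum $\sum_is_1(X_i,Z_i)$ has second moment $nJ(P)+o(n)$. Its conditional variance given $Z^n$ equals that of $\sum_ig(X_i)$. This proves \eqref{eq:fisherexact}, and hence $\cI_n\le nJ(P)+o(n)$.

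\emph{Linear codes.} Write $g(x)=g_0+g_1(-1)^x$. Let $m(z)=\E[(-1)^X|Z=z]$ for a uniform $X$, and put
\[
e_i=\E[(-1)^{X_i}|Z^n]-m(Z_i).
\]
For uniform $X$ we have $\E[s_1|Z]=\E[s_0|Z]=t(Z)$, where $t=PQ_1/PQ_0-1$. So \eqref{eq:score} becomes
\[
F=\sum_it(Z_i)-g_1\sum_ie_i+o(\sqrt n).
\]
Given $(V^{i-1},Z^n)$, the pmf of $X_i$ is proportional to $p_i(x)Q_0(Z_i|x)$. The corresponding mean of $(-1)^{X_i}$ differs from $m(Z_i)$ by $O(\|p_i-P\|_1)$. Jensen's inequality and \eqref{eq:close} give $\sum_i\E[e_i^2]=o(n)$.

Applying the involution on the support of a codeword $x^n$ preserves the law of $Z^n$ and multiplies $e_i$ by $(-1)^{x_i}$. Since the dual distance is at least $3$, for $i\ne l$ some codeword has $x_i\ne x_l$. Hence $\E[e_ie_l]=0$, and $\sum_ie_i=o(\sqrt n)$ in $L^2$. The same assumption makes the $Z_i$ pairwise independent with law $PQ_0$. Therefore $\cI_n=n\chi^2(PQ_1\|PQ_0)+o(n)$.

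\section{Proof of Lemma~\ref{lem:two}(b)}\label{app:key}

Use the construction in Appendix~\ref{app:aux} with $\alpha=\alpha_n$, and define $p_i$ by \eqref{eq:pi} under this law. We have $d=\bar D_{\id}(R)$ in Case I and $d=D_Z(P)$ in Case II. Let $L_\alpha$ be the channel from $V$ to $Z$, and put
\[
\mathcal F_i=\sigma(Z^n,V^i,A^i),\qquad\mathcal B_i=\sigma(V^n,Z_i^n).
\]
The pmf $p_i$ is measurable with respect to both $\mathcal F_{i-1}$ and $\mathcal B_{i+1}$. Given $\mathcal F_{i-1}$, the pair $(V_i,A_i)$ has the single-letter posterior law for input $p_i$ and observation $Z_i$. This is because $(A^{i-1},Z^{i-1})$ is generated from $V^{i-1}$ by independent randomness. Given $\mathcal B_{i+1}$, we have $Z_i\sim L_\alpha(\cdot|V_i)$.

\subsection{An Averaging Bound}

Let $\phi(p,v,z)$ be bounded uniformly in $n$, and let $\bar\phi(p)$ be its mean under $(pB)(v)L_\alpha(z|v)$. We claim that for every $\epsilon>0$,
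\begin{equation}\label{eq:avg}
\Pr\Big[\Big|\sum_i\big(\phi(p_i,V_i,Z_i)-\bar\phi(p_i)\big)\Big|>\epsilon n\Big]\quad\text{is exponentially small.}
\end{equation}
We split the sum into a forward and a backward martingale, in the spirit of Lyons and Zheng \cite{lz}.

For fixed $p$, let $\Pi_Z$ be conditional expectation given $Z$, and let $\Pi_V$ average over $L_\alpha(\cdot|v)$. The kernel $\Pi_Z\Pi_V$ on $\mathcal Z$ has stationary law $pQ_\alpha$ and entries at least $\tau\tilde q^2$. Thus the series
\[
u=\sum_{l\ge0}(\Pi_V\Pi_Z)^l(\phi-\bar\phi)
\]
converges geometrically, and $u$ is bounded uniformly in $p$ and $n$. We have
\[
\phi-\bar\phi=(u-\Pi_Zu)+(\Pi_Zu-\Pi_V\Pi_Zu).
\]
Evaluated at $(p_i,V_i,Z_i)$, the first term is a martingale difference for $(\mathcal F_i)$. The second is one for $(\mathcal B_i)$, taken in decreasing order of $i$. Two applications of Azuma's inequality prove \eqref{eq:avg}.

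\subsection{The Empirical Distribution of the Posteriors}

All inequalities between random sums in this subsection hold except with exponentially small probability. Telescoping the probabilities of $(V^i,Z_{i+1}^n)$ gives
\[
\prod_i\frac{(p_iB)(V_i)}{(p_iQ_\alpha)(Z_i)}=\frac{P_{V^n}(V^n)}{\overline Q_\alpha(Z^n)}.
\]
Take $\phi(p,v,z)=\log\frac{(pB)(v)}{(PB)(v)}-\log\frac{(pQ_\alpha)(z)}{(PQ_\alpha)(z)}$, whose mean is $\Phi(p)+O(\alpha)$. Then
\[
\sum_i\phi(p_i,V_i,Z_i)=\Lambda(V^n)+\log\frac{(PQ_\alpha)^{\otimes n}(Z^n)}{\overline Q_\alpha(Z^n)}\le n(\gamma+2\epsilon),
\]
by Lemma~\ref{lem:density} and Markov's inequality.

To make $\phi$ bounded, replace $(pB)(v)$ by $\max\{(pB)(v),\eta\}$. This does not decrease its mean. It adds $\xi_i=[\log(\eta/(p_iB)(V_i))]^+$ to the $i$th term. Since $\Pr[V_i=v|\mathcal F_{i-1}]\le(p_iB)(v)/q_*$, we have $\E[e^{\xi_i}|\mathcal F_{i-1}]\le1+\eta|\mathcal V|/q_*$. For small fixed $\eta$, it follows that $\sum_i\xi_i\le\epsilon n$. Now \eqref{eq:avg} gives
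\[
\frac1n\sum_i\Phi(p_i)\le\gamma+5\epsilon.
\]

In Case I, apply \eqref{eq:avg} also to the indicators $\mathbf 1\{v=x\}$. Since the code has composition $P$, this gives $\|\frac1n\sum_ip_i-P\|_1\le\epsilon$, and the continuity property applies to the empirical distribution of the $p_i$. In Case II, use $\Phi(p)\ge c\|p-P\|_1^2$ and the continuity of $D_Z$. In both cases, choosing $\epsilon$ small gives $\frac1n\sum_iD_Z(p_i)\le d+\epsilon'$ for any prescribed $\epsilon'>0$.

Put $\rho_i=(p_iQ_1)(Z_i)/(p_iQ_0)(Z_i)\in[q_*,1/q_*]$ and $\psi(\rho)=\rho\log\rho-\rho+1$. The single-letter mean of $\psi(\rho_i)$ for input $p_i$ is $D_Z(p_i)+O(\alpha)$. One more use of \eqref{eq:avg} yields
\begin{equation}\label{eq:psi}
\frac1n\sum_i\psi(\rho_i)\le d+2\epsilon'.
\end{equation}

\subsection{The Information Density}

Let $\pi_i(a)=\Pr[A_i=a|\mathcal F_{i-1}]$, so that $\pi_i(1)=\alpha\rho_i/(1-\alpha+\alpha\rho_i)$. The product
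\[
\prod_i\frac{P_{A_i|A^{i-1}Z^n}(A_i|A^{i-1},Z^n)}{\pi_i(A_i)}
\]
has mean one, since each factor has conditional mean one given $\mathcal F_{i-1}$. By Markov's inequality, except with probability $e^{-\epsilon'\ell}$,
\begin{align*}
\imath&\le\epsilon'\ell+\sum_i\big[A_i\log\rho_i-\log(1-\alpha+\alpha\rho_i)\big]\\
&=\epsilon'\ell+\sum_i(A_i-\pi_i(1))\log\rho_i+\alpha\sum_i\psi(\rho_i)+O(n\alpha^2).
\end{align*}
The first sum in the last line is a martingale with bounded increments and total conditional variance $O(\ell)$. By Bernstein's inequality for martingales, it exceeds $\epsilon'\ell$ with probability at most $e^{-c\ell}$. Together with \eqref{eq:psi}, this gives $\Pr[\imath>\ell(d+5\epsilon')]\le e^{-c\ell}$ for large $n$.

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Write $\sigma=\sigma_Z$ and $v=2\sigma^2(\sigma^2+2\sP)$. The claimed rate is $\sqrt{2v}/(2b^2\sigma_Y^2)$. We drop the superscript $n$ on vectors.

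\subsection{Fisher Information}

Under $\mathcal H=0$, put $N=Z-X$ and
\[
F(Z)=\E\Big[\frac{\|N\|^2-n\sigma^2}{2\sigma^4}\Big|Z\Big],\qquad\cI_n=\E[F^2].
\]
We show that $\cI_n\le n/v+o(n)$. The codebook is finite, so $F$ and its derivatives grow at most polynomially. This justifies the integrations by parts below. They give $\E[\Delta F(Z)]=2\cI_n$, where $\Delta$ is the Laplacian. Put $\beta_n=\E\langle X,\nabla F(Z)\rangle$.

Let $V_t=X+B_t$, where $B_t$ is a standard Brownian motion, and identify $Z$ with $V_{\sigma^2}$. Let $f_t$ be the density of $V_t$. Define
\[
F_t(y)=\E[F(y+B_{\sigma^2-t})],\qquad e_t(y)=\nabla\log f_t(y)+\frac y{\sP+t}.
\]
Since $\E[\Delta F_t(V_t)]=2\cI_n$ and $\E\langle X,\nabla F_t(V_t)\rangle=\beta_n$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\langle e_t(V_t),\nabla F_t(V_t)\rangle=-2\cI_n+\frac{\beta_n+2t\cI_n}{\sP+t}=\frac{\beta_n-2\sP\cI_n}{\sP+t}.
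\end{equation}
It\^o's isometry gives $\int_0^{\sigma^2}\E\|\nabla F_t(V_t)\|^2dt\le\cI_n$.

Let $D_t=\D(P_{V_t}\|\mathcal N(0,(\sP+t)I))$. De Bruijn's identity for relative entropy \cite{verdu} states that $\frac d{dt}D_t=-\frac12\E\|e_t(V_t)\|^2$. The power constraint and Fano's inequality give $D_{\sigma_Y^2}\le nC-\I(X;Y)=o(n)$. Hence $\int_{\sigma_Y^2}^{\sigma^2}\E\|e_t(V_t)\|^2dt=o(n)$. Integrating \eqref{eq:ibp} over this interval and applying the Cauchy--Schwarz inequality, we obtain
\[
|\beta_n-2\sP\cI_n|\le o(\sqrt n)\sqrt{\cI_n}.
\]
Now let $\xi=\|N\|^2-n\sigma^2+2\langle N,X\rangle$. Then $\E[\xi^2]\le nv$, and
\[
\sqrt{nv\,\cI_n}\ge\E[F\xi]=2\sigma^4\cI_n+2\sigma^2\beta_n\ge v\cI_n-o(\sqrt n)\sqrt{\cI_n}.
\]
This proves the claim.

\subsection{Achievability}

Follow Section~\ref{sec:ach} with independent equiprobable symbols $\pm\sqrt\alpha$. The warden's likelihood ratio per letter, given $X$, is
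\[
1+\zeta_i=e^{-b^2\alpha/(2\sigma^2)}\cosh(b\sqrt\alpha N_i/\sigma^2).
\]
Thus $\zeta_i$ equals $b^2\alpha(N_i^2-\sigma^2)/(2\sigma^4)$ plus a centered remainder of size $O(\alpha^2)$ in $L^4$. The proof of \eqref{eq:expand} applies and gives
\[
\D(\overline Q_\alpha\|\widehat Q_0)\le(1+o(1))\frac{nb^4\alpha^2}{2v}.
\]

For resolvability, reveal $X$ to the warden. By convexity this cannot decrease $\D(\widehat Q_1\|\overline Q_\alpha)$. The conditional information density is at most $b\langle A,Z-X\rangle/\sigma^2$, so $\E[e^{\imath}]\le e^{O(\ell)}$. By \eqref{eq:res}, a key with $\log K=O(\ell)$ makes this term at most $e^{-\ell}$.

At the receiver, the divergence between the hypotheses given $X$ is $O(n\alpha^2)$, so the decoder of $\cC$ remains reliable. The receiver's information density has mean $(1+o(1))\ell/(2\sigma_Y^2)$ and variance $O(\ell)$. We can therefore take $\log M_1=(1-\epsilon)\ell/(2\sigma_Y^2)$ and $\delta_n=(1+\epsilon)nb^4\alpha^2/(2v)$. Letting $\epsilon\downarrow0$ gives the claimed rate.

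\subsection{Converse}

Start from a good code of length $n-\lceil\sqrt n\rceil-1$. Append $\lceil\sqrt n\rceil$ symbols equal to $\sqrt\sP$, and one symbol that makes the energy exactly $n\sP$. Then add the negatives of all codewords. The appended symbols reveal the sign, so the resulting code is good. It also satisfies $\E[X]=0$.

For $G=\lambda\|Z\|^2$ and any covert code,
\[
\E[G]-\E_0[G]=\lambda b^2\E\|A\|^2,\qquad\log\E_0[e^G]-\E_0[G]=\tfrac12nv\lambda^2+O(n\lambda^3).
\]
The Donsker--Varadhan inequality with $\lambda=\sqrt{2\delta_n/(nv)}$ gives $b^2\E\|A\|^2\le(1+o(1))\sqrt{2nv\delta_n}$. By Fano's inequality,
\[
(1-P_{e1})\log M_1\le\I(A;Y|X)+\log2\le\frac{\E\|A\|^2}{2\sigma_Y^2}+\log2.
\]
Hence $r_1\le\sqrt{2v}/(2b^2\sigma_Y^2)$ for every key rate.

\end{document}
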